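# Continuous Mean-Covariance Bandits Need Polynomially Many Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous mean-covariance bandit (CMCB) model of Du, Wang, Fang and Huang, a learner spreads weight over $d$ correlated arms to balance reward against risk. Their full-bandit algorithm explores a fixed design of $d(d+1)/2$ actions, and they ask for an adaptive replacement. We determine how much adaptivity a replacement needs. For fixed risk aversion and $d\le T\le d^2$, the minimax regret over $T$ timesteps with $B$ batches is
$$\tilde\Theta\big(d^{1/3}T^{2/3}+T/B^3\big).$$
Thus $\tilde\Theta((T/d)^{1/9})$ batches are necessary and sufficient for near-optimal regret, whereas $O(\log\log T)$ suffice without the risk term. The lower bound holds even for Gaussian rewards whose means are known to be zero. We also show that, at every horizon, the best regret of a fixed design is $\tilde\Theta(\min\{T,(dT)^{2/3}\})$. The lower bound rests on an exact simulation of a pull by noisy queries to single covariance entries. The upper bound uses an accelerated method that estimates the covariance only on small random sets of arms.

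## 1 Introduction

Du et al. [1] introduced CMCB to model online decisions whose risk depends on the correlation among options. An action is a weight vector, and its utility is its expected reward minus a multiple of its variance. In the full-bandit setting (CMCB-FB), the learner sees only the total reward of the chosen action.

Their algorithm for this setting, MC-ETE, repeatedly pulls every arm and every equally weighted pair. Its regret bound is of order $d^{3/2}T^{2/3}$, up to logarithms. They leave open both an adaptive algorithm and a lower bound.

A fixed design has a real advantage: the whole experiment can be planned before any outcome is known. Its drawback is that one pass takes order $d^2$ timesteps, which exceeds the horizon when there are many assets or drugs. In multi-armed and linear bandits, a learner who revises the plan a handful of times does essentially as well as one who revises it at every step. We show that this fails in CMCB-FB, and we find the tradeoff that replaces it.

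The obstacle is hedging. A useful arm may be hedged by a second arm, which is hedged by a third, and so on. Finding the partner of a given arm takes about $d$ pulls, while finding all partners at once takes about $d^2$. A learner who cannot afford the latter must follow the chain link by link.

Our contributions, stated for fixed risk aversion, are as follows.

- We give an algorithm, MC-AWS, that finds an $\varepsilon$-optimal action with $\tilde O(d/\varepsilon^2)$ pulls in $\tilde O(\varepsilon^{-1/3})$ batches, for $\varepsilon\gtrsim d^{-1/2}\ln d$. With $B$ batches its regret is $\tilde O(d^{1/3}T^{2/3}+T/B^3)$ for $T\le d^{5/2}$.
- We prove a lower bound $\Omega(\min\{T,d\sqrt T\}/B^3)$ at every horizon, for $B$ up to a constant multiple of $d$. It covers randomized algorithms with adaptively chosen batch lengths. Together with a statistical lower bound, it shows that MC-AWS is optimal up to a factor $O(\ln^2 d)$ for all $B$ and all $d\le T\le d^2$.
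- We show that a fixed design can reduce the factor $d^{3/2}$ of [1] to $d^{2/3}$, and no further.

All proofs are in the appendix.

## 2 Related Work

**(Risk-aware and Convex Bandits)** Mean-variance bandits with finitely many actions are studied in [2, 3], and [1] introduced the model used here. Two pulls of an action give an unbiased estimate of its utility, so CMCB-FB is closely related to stochastic convex bandits [4]. Recent work on that problem includes an $\tilde O(d^{3/2}\sqrt T)$ upper bound for bounded losses [5] and an $\tilde\Omega(d^{4/3}\sqrt T)$ lower bound at long horizons [6]. Neither is informative for $T\le d^2$, and neither concerns batches.

**(Batched Bandits and Parallel Optimization)** For multi-armed and linear bandits, $O(\log\log T)$ batches give near-minimax regret [7, 8, 9]. Polynomially many can be needed if memory is also limited [10]. Polynomial round lower bounds are known for parallel convex optimization [11, 12]. Those use non-quadratic functions, since a quadratic is determined by one round of $O(d^2)$ exact evaluations.

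**(Optimization over the Simplex)** The exponent 3 is known for exact oracles, and these results are the closest to ours. Carmon et al. [13] show that minimizing the maximum of many Lipschitz convex functions takes $\tilde\Theta(\epsilon^{-2/3})$ passes over them. Their tools are ball acceleration and a randomly hidden chain. Finding a separator of margin $\gamma$ deterministically takes $\tilde\Theta(\gamma^{-2/3})$ matrix-vector products [14, 15], and our accuracy $\varepsilon$ plays the role of $\gamma^2$. Cubic rates for Euclidean-smooth quadratics on the $\ell_1$ ball appear in [16, 17]. The sampling algorithms of [18] use few matrix entries but are sequential.

Our algorithm borrows from [13] the idea of sampling from a softmax distribution that stays stable under short steps. It attains the optimal number of rounds and the optimal number of noisy scalar observations simultaneously. Our lower bound allows as many as $d^2$ arbitrary pulls, made in parallel.

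## 3 Batched Continuous Mean-Covariance Bandits

We use the model of [1] with bounded means. There are $d\ge2$ arms with unknown mean $\theta^*\in[-1,1]^d$ and unknown covariance $\Sigma^*\succeq0$, where $\Sigma^*_{ii}\le1$. The reward vector at timestep $t$ is $\theta^*+\eta_t$. The $\eta_t$ are i.i.d. with mean zero and covariance $\Sigma^*$, and $\mathbb E e^{u^\top\eta_t}\le e^{u^\top\Sigma^*u/2}$ for all $u$.

The learner pulls an action $w_t$ in the probability simplex $\triangle_d$ and observes only $w_t^\top(\theta^*+\eta_t)$. For a known $\rho>0$, the utility is
$$f(w)=w^\top\theta^*-\rho\,w^\top\Sigma^*w .$$
Let $w^*$ maximize $f$ on $\triangle_d$, and let $\Delta(w)=f(w^*)-f(w)\le2+\rho$. The regret is $\sum_{t\le T}\mathbb E\Delta(w_t)$.

A **$B$-batch algorithm** divides the horizon into at most $B$ consecutive intervals. At the start of each, it chooses the length of the interval and all its actions, using earlier observations and its own randomness. We write $\mathcal R^*(d,T,B)$ for the minimax regret of such algorithms. The case $B=T$ is the unrestricted problem.

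An **$(n,B)$-explorer** makes at most $n$ pulls in at most $B$ batches and then recommends an action $\hat w$.

**Notations.** The $e_i$ are the standard basis vectors, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The set $\triangle(W)$ consists of the actions supported on $W\subseteq[d]$. The constants $c,C,d_0$, and those hidden in the theorem statements, are absolute. We put
$$\Lambda=20+\ln d,\qquad M=\frac{\rho\Sigma^*-\frac12\theta^*\mathbf 1^\top-\frac12\mathbf 1\theta^{*\top}}{1+\rho},\qquad F(w)=\tfrac12w^\top Mw .$$
Then $|M_{ij}|\le1$, and $f=-2(1+\rho)F$ on $\triangle_d$.

## 4 CMCB-FB with $B$ Batches

### 4.1 Algorithm for Batched CMCB-FB

If $y,y'$ are the rewards of two pulls of $w$, then $Q(w)=\big(\frac\rho2(y-y')^2-y\big)/(1+\rho)$ has mean $w^\top Mw$. A **probe** of two actions $(p,q)$ is
$$2Q\big(\tfrac{p+q}2\big)-\tfrac12Q(p)-\tfrac12Q(q).$$
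It uses six pulls and has mean $p^\top Mq$.

Algorithm 1 is the Mean-Covariance Accelerated Working Set algorithm (MC-AWS). It takes an accuracy parameter $H$, and $C_1$ is a large absolute constant. The subroutine $\mathrm{Grad}(p,s)$ estimates $Mp$ in one batch, by averaging $\lceil C_1\Lambda sH\rceil$ probes of $(e_i,p)$ for each $i$.

---

**Algorithm 1** MC-AWS

**Input:** $\rho>0$ and $H\in[1,\sqrt d]$.

**Initialize:** $x_1=e_1$, $S_1=1$, $L_1=0\in\mathbb R^d$, $\hat g_1=\mathrm{Grad}(x_1,1)$.

**For** $k=1,\dots,\lceil165(\Lambda H)^{1/3}\rceil$, as long as $S_k<H$:

1. Set $\bar\tau_k=(\Lambda S_k)^{-1/3}$ and $a_k=2\bar\tau_kS_k$.
2. Let $W_k$ consist of $\lceil C_1\Lambda^2S_k\rceil$ independent draws from the distribution $q_k(i)\propto\exp(-L_{k,i}-a_k\hat g_{k,i})$.
3. *(One batch.)* Form a symmetric estimate $\hat M$ of $M$ on $W_k\times W_k$ by averaging $\lceil C_1\Lambda(1+a_k^2)\rceil$ probes per entry.
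4. For $p\in\triangle(W_k)$ and $t\in\mathbb R$, define
$$\hat D(p)=p^\top\hat Mp-2p^\top\hat g_k+x_k^\top\hat g_k,\qquad \psi(t)=\min\Big\{\bar\tau_k,\frac1{a_k\sqrt{\max(t,0)}}\Big\}.$$
Let $p_k$ minimize $p^\top\hat g_k+\frac12\int_0^{\hat D(p)}\psi(t)\,dt$ over $\triangle(W_k)$, and set $\tau_k=\psi(\hat D(p_k))$.
5. Set $x_{k+1}=(1-\tau_k)x_k+\tau_kp_k$, $S_{k+1}=S_k/(1-\tau_k)$ and $s_k=S_{k+1}-S_k$.
6. *(One batch.)* Set $\hat g_{k+1}=(1-\tau_k)\hat g_k+\tau_k\mathrm{Grad}(p_k,s_k)$ and $L_{k+1}=L_k+s_k\hat g_{k+1}$.

**Output:** the last iterate, $\hat w$.

---

The vector $\hat g_k$ estimates the gradient $Mx_k$. Line 4 moves toward the best mixture of the sampled arms, and shortens the step if it would change the gradient too much. This rule is in the spirit of Monteiro–Svaiter acceleration and its damped form [19, 20]. The random working set follows Clarkson [21].

**Theorem 1 (Upper Bound for Batched CMCB-FB).** *For $1\le H\le\sqrt d$, MC-AWS makes $O(dH^2\ln d)$ pulls in at most $333(\Lambda H)^{1/3}$ batches, and*
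$$\mathbb E\Delta(\hat w)=O\Big(\frac{(1+\rho)\ln d}{H}\Big).$$
*Consequently, for all $B\ge1$ and $T\le d^{5/2}$,*
$$\mathcal R^*(d,T,B)=O\Big((1+\rho)\Big(d^{1/3}T^{2/3}\ln d+\frac{T\ln^2d}{B^3}\Big)\Big).$$

*Proof sketch.* The mixture $p_k$ is nearly the best response within $W_k$ to the *next* gradient. Since the step is short, the arms that would respond better have little weight under the next softmax distribution. An exponential-weights argument then bounds the error of $x_k$ by $O(\Lambda/S_k)$, and also bounds the total squared movement. Full steps increase $S_k$ quickly, while shortened steps use up the movement budget, so there are few of either. The noise in $\hat g_k$ averages across iterations, so all gradient estimates together cost as much as one accurate estimate. ∎

**Remark 1.** For fixed $\rho$, MC-AWS has regret $o(T)$ once $T\gg d\ln^3d$ and $B\gg\ln^{2/3}d$. This is long before MC-ETE completes its first pass.

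### 4.2 Lower Bound for Batched CMCB-FB

Our hard instances have a common risk factor, to which arm 1 is slightly less exposed than the others. Each arm also has two individual factors, which it shares with opposite signs with its two neighbors along a hidden permutation. A good action therefore tapers gradually along the cycle through arm 1. This hides the classical path-Laplacian quadratic [22] in a pointer-chasing problem [23].

**Theorem 2 (Lower Bound for Batched CMCB-FB).** *Let $d\ge d_0$, $1\le B\le cd$ and $n\ge1$. There is a distribution over Gaussian instances with $\theta^*=0$ under which every $(n,B)$-explorer has*
$$\mathbb E\Delta(\hat w)\ge\frac{c\rho}{B^3}\min\Big\{1,\frac d{\sqrt n}\Big\}.$$
*Consequently, $\mathcal R^*(d,T,B)\ge c\rho\min\{T,d\sqrt T\}/B^3$ for every $T$.*

*Proof sketch.* A pull may involve every covariance entry. Nevertheless, its reward can be simulated exactly with at most one noisy entry query on average, and the queries can be chosen before any answer is seen. With the available queries, the learner advances only $O(1)$ expected steps along the cycle per batch. It therefore misses part of a taper whose width is a large multiple of $B$, and this costs order $B^{-3}$ times the signal strength. ∎

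The other term is statistical. It follows from a standard testing argument, similar in spirit to [4].

**Theorem 3 (Minimax Regret of Batched CMCB-FB).** *For $d\ge d_0$, $d\le T\le d^2$, $B\ge1$ and $\rho>0$,*
$$c\rho\Big(d^{1/3}T^{2/3}+\frac T{B^3}\Big)\le\mathcal R^*(d,T,B)\le C(1+\rho)\Big(d^{1/3}T^{2/3}\ln d+\frac{T\ln^2d}{B^3}\Big).$$

**Remark 2.** The bounds match up to $O(\ln^2d)$ for each fixed $\rho$, and uniformly over $\rho\ge1$. In this range of horizons, any constant number of batches gives linear regret. The unrestricted rate is reached, up to logarithms, at $B\approx(T/d)^{1/9}$.

**Remark 3.** Polynomial adaptivity remains necessary beyond this range. Entropic mirror descent with $N$ unbiased gradient estimates satisfying $\mathbb E\|\cdot\|_\infty^2\le G^2$ has expected error $O(G\sqrt{\ln d/N})$ on $\triangle_d$ [24]. One probe per coordinate gives $G=O(\ln d)$. For fixed $\rho$, a sequential learner thus needs $\tilde O(d/\varepsilon^2)$ pulls for any accuracy $\varepsilon$, and has regret $\tilde O(d^{1/3}T^{2/3})$ at any horizon.

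By Theorem 2, matching that number of pulls requires $\tilde\Omega(d^{1/6})$ batches when $\varepsilon\le d^{-1/2}$. Matching that regret requires $\tilde\Omega((d^4/T)^{1/18})$ batches when $d^2\le T\le d^4$.

## 5 CMCB-FB with a Fixed Design

A **fixed-design algorithm** chooses its exploration timesteps and exploration actions in advance, as functions of $d$, $T$ and $\rho$. At every other timestep, its action depends only on the exploration feedback so far and on its own randomness. MC-ETE is of this form.

**Theorem 4 (Minimax Regret of Fixed Designs).** *For $d\ge d_0$ and every $T$, the minimax regret of fixed-design algorithms lies between*
$$c\rho\min\{T,(dT)^{2/3}\}\quad\text{and}\quad C(1+\rho)\min\{T,(dT)^{2/3}\}\ln d .$$
*The upper bound is attained by exploring only single arms and equally weighted pairs.*

**Remark 4.** The design chosen in [1] is therefore optimal up to a logarithm once its schedule is retuned. No other design, schedule or estimator in this class improves either exponent. For $T\ge d^2$, Remark 3 shows that every fixed design loses a factor $\tilde\Omega(d^{1/3})$ against adaptive exploration.

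## 6 Conclusion and Future Work

For horizons between $d$ and $d^2$, we determined the regret of CMCB-FB for every number of batches, up to logarithmic factors. The risk term raises the number of batches needed from doubly logarithmic to polynomial. We also determined the best regret of a fixed design at all horizons.

For $T>d^2$ we have a batch lower bound but no matching characterization. The logarithmic gap, the regime $\rho\to0$ and the semi-bandit analogue also remain open. We counted pulls and batches only, and did not optimize constants or running time.

## References

[1] Y. Du, S. Wang, Z. Fang, L. Huang. Continuous mean-covariance bandits. NeurIPS, 2021. arXiv:2102.12090.

[2] A. Sani, A. Lazaric, R. Munos. Risk-aversion in multi-armed bandits. NeurIPS, 2012.

[3] S. Vakili, Q. Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. arXiv:1604.05257.

[4] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

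[5] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

[6] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[7] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.

[8] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.

[9] Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.

[10] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both. arXiv:2603.13742.

[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

[12] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. COLT, 2019.

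[13] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. COLT, 2021.

[14] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. 2026.

[15] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[16] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.

[17] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[18] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.

[19] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization, 2013.

[20] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.

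[21] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.

[22] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[23] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[24] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization, 2009.

[25] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[26] A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. Bernoulli, 2006.

[27] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM Journal on Computing, 1994.

# Appendix

## A Technical Lemmas

The first lemma combines random sampling with a perceptron covering argument, as in [25].

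**Lemma 1 (Random Working Sets).** *Fix vectors $v_1,\dots,v_d$ of norm at most 1, a vector $g\in\mathbb R^d$, a distribution $q$ on $[d]$, and $r,\epsilon,\nu>0$. Let $W$ consist of $m$ independent draws from $q$. With probability at least $1-(2d+1)^{r^2/\epsilon^2}e^{-m\nu}$, every $u$ with $\|u\|\le r$ satisfies*
$$q\Big(\Big\{i:\ g_i+v_i^\top u<\min_{j\in W}(g_j+v_j^\top u)-2\epsilon\Big\}\Big)\le\nu .$$

*Proof.* Given $u$, start from $\tilde u=0$. While some $i$ has $|v_i^\top(u-\tilde u)|>\epsilon$, add $\pm\epsilon v_i$ to $\tilde u$, with the sign of that inner product. Each update lowers $\|u-\tilde u\|^2$ by at least $\epsilon^2$. So the final $\tilde u$ lies in a fixed set of size at most $(2d+1)^{r^2/\epsilon^2}$.

Put $h_i=g_i+v_i^\top\tilde u$. The set in the lemma is contained in $\{i:h_i<\min_{j\in W}h_j\}$. For fixed $\tilde u$, the sublevel sets of $h$ are nested. If this one has mass above $\nu$, then $W$ misses the smallest sublevel set of mass above $\nu$. That has probability at most $e^{-m\nu}$. A union bound over $\tilde u$ finishes the proof. ∎

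The second lemma uses Poisson rejection, a device from exact simulation [26].

**Lemma 2 (A Gaussian from Coins).** *Given a coin with unknown heads probability $\pi\in[0,1]$, one can sample exactly from $\mathcal N(0,1-\pi/2)$. The number of tosses is drawn before any toss is seen and has mean $\sqrt2$.*

*Proof.* Put $v=1-\pi/2$. A trial draws $Y\sim\mathcal N(0,1)$, then $N\sim\mathrm{Poisson}(Y^2/2)$, then $N$ independent group sizes, each equal to $j\ge1$ with probability $2^{-j}$. It tosses that many coins for each group, and accepts $Y$ unless some group is all heads.

A group is all heads with probability $\sum_{j\ge1}(\pi/2)^j=1/v-1$. Given $Y$, the trial therefore accepts with probability $\exp(-\frac{Y^2}2(\frac1v-1))$. Hence the first accepted value in a sequence of independent trials is $\mathcal N(0,v)$.

A trial with $N=0$ always accepts, and $\Pr(N=0)=\mathbb Ee^{-Y^2/2}=1/\sqrt2$. So we prepare trials up to the first one with $N=0$, and toss all their coins together. A trial has $2\,\mathbb EN=1$ coins on average, and Wald's identity gives the total $\sqrt2$. ∎

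For the third lemma, let $\sigma$ be a uniformly random permutation of $[d]$, let $P_{ij}=\mathbb I\{\sigma(i)=j\}$, and let $0<\lambda\le1/4$. A **query** at the cell $(i,j)$ returns a fresh Bernoulli variable with mean $\frac12+\lambda P_{ij}$. The proof discloses extra information to simplify the posterior, a technique from noisy query complexity [27].

**Lemma 3 (Noisy Pointer Chasing).** *Let $\gamma=4e^8$. There is $c_0\in(0,1/4]$ such that the following holds whenever $d\ge12$, $\lambda^2n\le c_0^2d^2$ and $B\le c_0d$. Suppose an algorithm makes $B$ rounds of queries, at most $n$ queries in total in expectation, and outputs $w\in\triangle_d$. Then there are an event $\mathcal A$ with $\Pr(\mathcal A)\ge7/8$ and a random integer $D\ge0$ such that $1,\sigma(1),\dots,\sigma^D(1)$ are distinct on $\mathcal A$, and*
$$\mathbb E[D\,\mathbb I_{\mathcal A}]\le\gamma B,\qquad \mathbb E\big[w_{\sigma^{D+1}(1)}\mathbb I_{\mathcal A}\big]\le\gamma/d .$$

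*Proof.* A referee answers each round's queries one at a time and makes additional disclosures. The *history* consists of the algorithm's random seed, the answers and the disclosures. The algorithm itself uses only its seed and the answers.

**Step (i): the referee.** A disclosed pair $(i,\sigma(i))$ is an *exposed edge*. A row or column is *free* if it contains no exposed edge. To *test* a cell is to disclose $P_{ij}$. The cell then becomes an exposed edge if $P_{ij}=1$, and *dead* otherwise. A cell is *live* if its row and column are free and it is not dead.

Each cell has a score $\ell_{ij}$, initially 0. An answer at a live cell adds $\ln(1+2\lambda)$ to its score if the answer is 1, and $\ln(1-2\lambda)$ otherwise. Scores of other cells stay frozen.

The *frontier* is the first free row reached by following exposed edges from arm 1, and $D$ is the number of edges followed. A round proceeds as follows.

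(a) Answer the queries outside the frontier's row. Whenever a live cell $(i,j)$ reaches $|\ell_{ij}|>1$, test it. If it dies and row $i$ now has more than $d/8$ dead cells, expose the edge in row $i$. Then, if column $j$ is free and has more than $d/8$ dead cells, expose the edge in column $j$.

(b) Expose the edge leaving the frontier. Then answer the remaining queries, whose row is no longer free.

The referee *aborts* as soon as one of three things happens:

- more than $d/4$ edges are exposed;
- a column exposure in (a) reveals the frontier's edge;
- the exposure in (b) closes the cycle through arm 1.

Let $\mathcal A$ be the event of no abort. Before an abort, the frontier moves only in (b). All counts below stop at an abort.

**Step (ii): the posterior.** The history determines $P_{ij}$ at every cell that is not live. By Bayes' rule, the unexposed part of $\sigma$ is a perfect matching of live cells, with probability proportional to $\prod_ie^{\ell_{i\sigma(i)}}$.

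Before an abort, at least $3d/4$ rows are free, and each free row or column has at most $d/8+1$ dead cells. Each live cell has $|\ell_{ij}|\le2$, since scores move by at most $4\lambda\le1$.

Fix a live cell $(i,j)$ and a matching that contains it. At least $3d/4-1-2(d/8+1)\ge d/4$ other free rows $i'$ have both $(i,\sigma(i'))$ and $(i',j)$ live. Swapping the images of $i$ and $i'$ gives a matching with at least $e^{-8}$ times the weight. The new matching determines $i'$, as the preimage of $j$, and so determines the old matching. Summing over all swaps gives
$$\Pr(\sigma(i)=j\mid\text{history})\le\gamma/d\tag{1}$$
for every free row $i$ and every $j$, at all times before an abort.

**Step (iii): aborts are rare.** Just before a live cell is queried, its score satisfies $|\ell|\le1$. The increment $X$ has $|X|\le4\lambda$. Given $\sigma$ and the history, its mean is
$$\tfrac12\ln(1-4\lambda^2)+\lambda P_{ij}\ln\frac{1+2\lambda}{1-2\lambda},$$
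which has absolute value at most $8\lambda^2$. So each query raises $\sum_{ij}\ell_{ij}^2$ by at most $32\lambda^2$ in conditional expectation. Every tested cell contributes more than 1 to this sum. The number of tests therefore satisfies
$$\mathbb EN_{\rm test}\le32\lambda^2n\le32c_0^2d^2 .$$

By (1), each test exposes an edge with conditional probability at most $\gamma/d$. Part (a) makes at most $8N_{\rm test}/d$ row exposures and at most $8N_{\rm test}/d$ column exposures in total. Thus the expected number of exposed edges is at most $32(\gamma+16)c_0^2d+B$.

Markov's inequality bounds the first kind of abort, and (1) bounds the other two:
$$\Pr(\mathcal A^c)\le\Big(128(\gamma+16)c_0^2+\frac{4B}d\Big)+256\gamma c_0^2+\frac{\gamma B}d .$$
This is at most $1/8$ for small $c_0$.

**Step (iv): progress is slow.** Each free column $j$ is the first vertex of a maximal path of exposed edges, with $n_j\ge1$ vertices. These paths are disjoint, so $\sum_jn_j\le d$. If (b) reveals $j$ without aborting, then $D$ grows by $n_j$. By (1), the expected growth per round is at most $\gamma$. This proves the first inequality.

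At the end, $w$ is determined by the history, and on $\mathcal A$ the arm $\sigma^{D+1}(1)$ is the image of the frontier. The second inequality follows from (1) and $\sum_jw_j=1$. ∎

## B Proof for CMCB-FB with $B$ Batches

### B.1 Proof of Theorem 1

Put $g_k=Mx_k$ and $\epsilon_k=1/S_k$, and let $K$ be the number of iterations performed. Since $\tau_k\le\bar\tau_k\le1/2$,
$$s_k\le a_k\le S_k,\qquad S_{K+1}\le2H,\qquad S_{k+1}x_{k+1}=S_kx_k+s_kp_k .$$

Let $V=\sqrt{\rho/(1+\rho)}\,(\Sigma^*)^{1/2}$. Its columns $v_i$ have norm at most 1. For $x,x'\in\triangle_d$ and $u=V(x'-x)$,
$$(x'-x)^\top M(x'-x)=\|u\|^2,\qquad (M(x'-x))_i=v_i^\top u+b,\tag{2}$$
where $b$ does not depend on $i$. Write $u_k=V(x_{k+1}-x_k)$.

**Step (i): a good event.** For large $C_1$, with probability at least $1-1/d$, the following hold throughout the run.

- (G1) $\|\hat g_k-g_k\|_\infty\le\epsilon_k$ for $k\le K+1$.
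- (G2) In iteration $k$, every entry of $\hat M$ has error at most $1/a_k$.
- (G3) The conclusion of Lemma 1 holds for $W_k$, with $g=g_k$, $q=q_k$, $r=2/a_k$, $\epsilon=\epsilon_k$ and $\nu=e^{-8}\bar\tau_k$.

Rewards are 1-sub-Gaussian, so the error $\xi$ of a probe is sub-exponential. That is, for an absolute constant $C_0$, we have $\mathbb Ee^{t\xi}\le e^{C_0t^2}$ whenever $|t|\le1/C_0$.

For (G1), fix $i$ and set $s_0=1$. Then
$$S_k(\hat g_{k,i}-g_{k,i})=\sum_{j=0}^{k-1}s_j\zeta_j,$$
where $\zeta_j$ is the average error of $n_j\ge C_1\Lambda s_jH$ probes. Both $s_j$ and $n_j$ are chosen before those probes. For $t=\pm6\Lambda$ and $C_1\ge72C_0$,
$$\mathbb E[e^{ts_j\zeta_j}\mid\text{past}]\le e^{C_0t^2s_j^2/n_j}\le e^{\Lambda s_j/(2H)} .$$
Since $\sum_js_j\le2H$, the maximal inequality for nonnegative supermartingales shows that all partial sums stay in $[-1,1]$, except with probability $2e^{-5\Lambda}$.

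For (G2), Bernstein's inequality gives failure probability at most $2e^{-5\Lambda}$ per entry.

For (G3), condition on the past. We have $r^2/\epsilon^2=\bar\tau_k^{-2}$, $\ln(2d+1)\le\Lambda$ and $m\nu\ge e^{-8}C_1\Lambda\bar\tau_k^{-2}$. So Lemma 1 fails with probability at most $e^{-5\Lambda}$.

A union bound proves the claim. Steps (ii)–(v) assume this event.

**Step (ii): the length of a step.** By (2), (G1) and (G2), $\hat D(p_k)$ is within $1/a_k+3/S_k$ of $\|V(p_k-x_k)\|^2$. Hence
$$\big|a_k^2\|u_k\|^2-a_k^2\tau_k^2\hat D(p_k)\big|\le a_k^2\bar\tau_k^2\Big(\frac1{a_k}+\frac3{S_k}\Big)=\frac{2+12\bar\tau_k}\Lambda\le\frac12 .$$
By the definition of $\psi$, we have $a_k^2\tau_k^2\hat D(p_k)\le1$, with equality when $\tau_k<\bar\tau_k$. Therefore
$$\|u_k\|\le\frac2{a_k}\ \text{ always},\qquad \|u_k\|^2\ge\frac1{2a_k^2}\ \text{ if }\tau_k<\bar\tau_k .\tag{3}$$

**Step (iii): few arms beat $p_k$.** The objective in Line 4 is continuously differentiable. Its gradient at $p_k$, indexed by $W_k$, is $h=(1-\tau_k)\hat g_k+\tau_k\hat Mp_k$. The first-order necessary condition gives $p_k^\top h=\min_{i\in W_k}h_i$.

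On $W_k$, the vector $h$ is within $\epsilon_k+\bar\tau_k/a_k=\frac32\epsilon_k$ of $g_{k+1}$. So
$$p_k^\top g_{k+1}\le\min_{j\in W_k}g_{k+1,j}+3\epsilon_k .$$
Let $U=\{i:g_{k+1,i}<\min_{j\in W_k}g_{k+1,j}-2\epsilon_k\}$. By (2), (3) and (G3), $q_k(U)\le e^{-8}\bar\tau_k$. By (G1),
$$\hat g_{k+1,i}\ge p_k^\top g_{k+1}-6\epsilon_k\qquad\text{for }i\notin U.\tag{4}$$

Let $q'(i)\propto\exp(-L_{k,i}-a_k\hat g_{k+1,i})$. Any two coordinates of $a_k(\hat g_{k+1}-\hat g_k)$ differ by at most $a_k(2\|u_k\|+4\epsilon_k)\le8$. Thus $q'\le e^8q_k$, and $q'(U)\le\bar\tau_k$.

**Step (iv): exponential weights.** Let $\Phi_k=\ln\sum_ie^{-L_{k,i}}$ and $z_i=e^{-L_{k,i}-\Phi_k}$, and put $Z=\sum_iz_ie^{-a_k\hat g_{k+1,i}}$. By (4),
$$(1-\bar\tau_k)Z\le\sum_{i\notin U}z_ie^{-a_k\hat g_{k+1,i}}\le e^{-a_k(p_k^\top g_{k+1}-6\epsilon_k)} .$$
Also $-\ln(1-\bar\tau_k)\le2\bar\tau_k=a_k\epsilon_k$. Since $s_k\le a_k$, Jensen's inequality gives
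$$\Phi_{k+1}-\Phi_k\le\frac{s_k}{a_k}\ln Z\le-s_k(p_k^\top g_{k+1}-7\epsilon_k).$$

On the other hand, $\Phi_1=\ln d$ and
$$\Phi_{K+1}\ge-w^{*\top}L_{K+1}\ge-\sum_{k\le K}s_k(w^{*\top}g_{k+1}+\epsilon_k).$$
Using $s_k\epsilon_k\le2\ln(S_{k+1}/S_k)$ and $H\le\sqrt d$, we obtain
$$\sum_{k\le K}s_k(p_k-w^*)^\top g_{k+1}\le\ln d+16\ln(2H)\le9\Lambda.\tag{5}$$

**Step (v): error and number of iterations.** By (2),
$$F(x_k)=F(x_{k+1})+g_{k+1}^\top(x_k-x_{k+1})+\tfrac12\|u_k\|^2,$$
$$F(w^*)\ge F(x_{k+1})+g_{k+1}^\top(w^*-x_{k+1}).$$
Multiply these by $S_k$ and $s_k$ respectively and add. With $\delta_k=F(x_k)-F(w^*)\in[0,1]$, this gives
$$S_{k+1}\delta_{k+1}+\tfrac12S_k\|u_k\|^2\le S_k\delta_k+s_k(p_k-w^*)^\top g_{k+1}.$$
Summing and applying (5),
$$S_{K+1}\delta_{K+1}+\tfrac12\sum_{k\le K}S_k\|u_k\|^2\le10\Lambda.\tag{6}$$

By (3), an iteration with $\tau_k<\bar\tau_k$ contributes at least $S_k/(4a_k^2)\ge\Lambda^{2/3}H^{-1/3}/16$ to the left side. There are therefore at most $160(\Lambda H)^{1/3}$ such iterations.

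An iteration with $\tau_k=\bar\tau_k$ raises $S_k^{1/3}$ by at least $S_k^{1/3}\bar\tau_k/3=\Lambda^{-1/3}/3$. There are at most $4(\Lambda H)^{1/3}$ of these.

So the iteration cap is not reached, and $S_{K+1}\ge H$. Now (6) gives $\Delta(\hat w)\le20(1+\rho)\Lambda/H$. The failure event adds at most $(2+\rho)/d$ to the expectation.

**Step (vi): cost and regret.** On every run, the number of batches is at most $1+2\lceil165(\Lambda H)^{1/3}\rceil\le333(\Lambda H)^{1/3}$. The calls to Grad use $O(d\Lambda H^2)$ pulls, because $\sum_js_j\le2H$. Line 3 uses
$$O\big((\Lambda H)^{1/3}\cdot\Lambda^4H^2\cdot\Lambda H^{4/3}\big)=O(\Lambda^{16/3}H^{11/3})$$
pulls in total. This is also $O(d\Lambda H^2)$, since $H^{5/3}\le d^{5/6}$.

For the regret bound, take $H=\min\{B^3/(334^3\Lambda),(T/d)^{1/3}\}\le\sqrt d$. If $H<1$, the bound follows from $\Delta\le2+\rho$. Otherwise, run MC-AWS and play $\hat w$ in one final batch, stopping early if the horizon ends. This uses at most $B$ batches and has regret $O((1+\rho)(d\Lambda H^2+T\Lambda/H))$, as claimed. ∎

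### B.2 Proof of Theorem 2

**Step (i): the instances.** Take $\sigma,P,\gamma,c_0$ as in Lemma 3, and set
$$\lambda=c_0\min\{1,d/\sqrt n\},\qquad\kappa=\lceil128(\gamma B+1)\rceil,\qquad\delta=\frac\lambda{3\kappa^2}.$$
The rewards are $\mathcal N(0,\Sigma^*)$ with
$$\Sigma^*=\tfrac34(\mathbf 1-\delta e_1)(\mathbf 1-\delta e_1)^\top+\tfrac\lambda8(I-P)^\top(I-P).$$
This matrix is positive semidefinite, and its diagonal entries are at most $\frac34+\frac\lambda4\le1$. Expanding gives $f=-\frac34\rho+\frac{\rho\lambda}8\phi$ on $\triangle_d$, where
$$\phi(w)=\frac{4w_1}{\kappa^2}-\frac{2\lambda w_1^2}{3\kappa^4}-\sum_i(w_i-w_{\sigma(i)})^2 .$$

**Step (ii): simulating pulls by queries.** A pull of $w$ returns $\mathcal N(0,1-\pi/2)$, where
$$\pi=\tfrac12\big(\tfrac12+\lambda w^\top Pw\big)+\tfrac12\beta(w),\qquad\beta(w)=\tfrac72-3(1-\delta w_1)^2-\lambda\|w\|^2 .$$
The number $\beta(w)$ does not depend on $\sigma$. It lies in $[\frac14,\frac12+6\delta]\subseteq[0,1]$.

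We can therefore toss a $\pi$-coin as follows. With probability $1/2$, draw $i$ and $j$ independently from $w$ and query $(i,j)$. Otherwise, toss a $\beta(w)$-coin.

By Lemma 2, a pull is simulated exactly with $1/\sqrt2$ expected queries, all chosen before any answer is seen. Hence a batch of pulls becomes one round of queries. An $(n,B)$-explorer becomes an algorithm covered by Lemma 3, with the same joint law of $(\sigma,\hat w)$.

**Step (iii): a good action exists.** The length of the cycle through arm 1 is uniform on $[d]$. So it is at least $2\kappa$, except with probability at most $2\kappa/d$. In that case, put weight $(\kappa-|j|)/\kappa^2$ on $\sigma^j(1)$ for $|j|<\kappa$. These weights sum to 1, and they have $2\kappa$ nonzero differences along the cycle, each of size $\kappa^{-2}$. Thus
$$\phi(w^*)\ge\frac4{\kappa^3}-\frac1{6\kappa^6}-\frac2{\kappa^3}\ge\frac1{\kappa^3}.$$

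**Step (iv): the explorer misses it.** On the event $\mathcal A$ of Lemma 3, let $j=\sigma^{D+1}(1)$ and $t=\hat w_1-\hat w_j$. Cauchy–Schwarz along the $D+1$ edges from arm 1 to arm $j$ gives
$$\phi(\hat w)\le\frac{4\hat w_j}{\kappa^2}+\frac{4t}{\kappa^2}-\frac{t^2}{D+1}\le\frac{4\hat w_j}{\kappa^2}+\frac{4(D+1)}{\kappa^4}.$$
This is at most $1/(2\kappa^3)$ when $D+1\le\kappa/16$ and $\hat w_j\le1/(16\kappa)$.

By Lemma 3 and Markov's inequality, these two conditions, the event $\mathcal A$ and the event of Step (iii) all hold with probability at least
$$1-\frac18-\frac18-\frac{16\gamma\kappa}d-\frac{2\kappa}d .$$
This is at least $1/2$ when $B\le cd$ and $c$ is small. Therefore $\mathbb E\Delta(\hat w)\ge\rho\lambda/(32\kappa^3)$, which is the first claim.

For the second claim, take $n=T$. Each action $w_t$ of a $B$-batch algorithm is the recommendation of a $(T,B)$-explorer, namely the one that runs the batches ending before time $t$. The instance distribution does not depend on $t$, so we may sum the first claim over $t$. ∎

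### B.3 Proof of Theorem 3

The upper bound is Theorem 1. Theorem 2 supplies the term $T/B^3$ when $B\le cd$. When $B>cd$ and $d$ is large, that term is at most $d^{1/3}T^{2/3}$. It remains to prove the bound $c\rho d^{1/3}T^{2/3}$ for unrestricted algorithms.

**Step (i): the instances.** Let $k=\lceil30(T/d)^{1/3}\rceil$ and $m=\lfloor d/k\rfloor$. For large $d$, we have $m\ge d/(2k)\ge3072$. Fix disjoint groups $G_1,\dots,G_k$ of $m$ arms each. Draw $J_l\in G_l$ independently and uniformly, and let $\chi=\sum_le_{J_l}$. The rewards are centered Gaussian with
$$\Sigma^*=\tfrac12\Big(\mathbf 1-\frac\chi{2k}\Big)\Big(\mathbf 1-\frac\chi{2k}\Big)^\top+\tfrac18I .$$
Every action has variance in $[\frac18,1]$. The action $\chi/k$ has variance at most $\frac12-\frac1{4k}$, while any $w$ has variance at least $\frac12-\frac{\chi^\top w}{2k}+\frac18\|w\|^2$.

**Step (ii): splitting the regret.** Put
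$$X_j=\frac1T\sum_tw_{t,j},\qquad N_l=\frac1T\sum_t\sum_{j\in G_l}w_{t,j}^2\ \ge\sum_{j\in G_l}X_j^2 .$$
Then
$$\sum_t\Delta(w_t)\ge\rho T\sum_lZ_l,\qquad Z_l=\frac1{4k^2}-\frac{X_{J_l}}{2k}+\frac{N_l}8 .$$
For $j\in G_l$, let $A_j=\{X_j>\frac1{4k},\ N_l\le\frac{16}{k^2}\}$. Since $X_{J_l}\le\sqrt{N_l}$, we always have $Z_l\ge-\frac1{4k^2}$, and $Z_l\ge\frac1{8k^2}$ outside $A_{J_l}$. At most 256 of the events $A_j$ with $j\in G_l$ can occur together.

**Step (iii): testing.** Fix $l$ and condition on the other $J_{l'}$. Stop the interaction just before any pull that would raise $\sum_t\sum_{j\in G_l}w_{t,j}^2$ above $16T/k^2$. The stopped transcript determines each $A_j$.

Let $\mathbb P_j$ be its law when $J_l=j$, and let $\mathbb P_0$ be its law when $e_{J_l}$ is removed from $\chi$. The two variances $v_0,v_j$ of a pull of $w$ differ by at most $w_j/(2k)$. Hence
$$\mathrm{KL}\big(\mathcal N(0,v_0)\,\|\,\mathcal N(0,v_j)\big)\le\frac{(v_0-v_j)^2}{2v_0v_j}\le\frac{8w_j^2}{k^2}.$$
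The chain rule gives $\sum_{j\in G_l}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le128T/k^4$. By the Pinsker and Jensen inequalities,
$$\frac1m\sum_{j\in G_l}\mathbb P_j(A_j)\le\frac{256}m+\sqrt{\frac{64T}{mk^4}}\le\frac1{12}+\sqrt{\frac{128T}{dk^3}}\le\frac16 .$$
Thus $\mathbb EZ_l\ge\frac56\cdot\frac1{8k^2}-\frac16\cdot\frac1{4k^2}=\frac1{16k^2}$. The regret is at least $\rho T/(16k)\ge c\rho d^{1/3}T^{2/3}$. ∎

## C Proof for CMCB-FB with a Fixed Design

### C.1 Proof of Theorem 4

Let $R=\min\{T,(dT)^{2/3}\}$.

**Lower bound.** Suppose the design has $n$ exploration timesteps.

If $n\ge R/2$, choose an arm $j$ whose average weight in the design is at most $1/2$. Take Gaussian rewards with $\theta^*=0$ and $\Sigma^*=(\mathbf 1-e_j)(\mathbf 1-e_j)^\top$. Then $\Delta(w)=\rho(1-w_j)^2$. By Jensen's inequality, exploration alone costs at least $\rho n/4\ge\rho R/8$.

If $n<R/2$, at least $T/2$ timesteps are not exploration. The action at each of them is the recommendation of a $(\lceil R\rceil,1)$-explorer. By Theorem 2, the regret is at least a constant times $\rho T\min\{1,d/\sqrt R\}$, and this quantity is at least $\rho R$.

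**Upper bound.** For $T\le d^2$ we have $R=T$, and the bound is trivial. For $T>d^2$, make $N=\lceil(T/d^2)^{2/3}\ln d\rceil$ probes of each pair $(e_i,e_j)$, and let $\hat M$ be the matrix of averages. These probes pull only single arms and equally weighted pairs. Then commit to a minimizer of $w^\top\hat Mw$ on $\triangle_d$.

Since $N\ge\ln d$, Bernstein's inequality gives $\mathbb E\max_{ij}|\hat M_{ij}-M_{ij}|=O(\sqrt{\ln d/N})$. This maximum bounds $|w^\top(\hat M-M)w|$ for every $w\in\triangle_d$. The regret is therefore
$$O\Big((1+\rho)\big(d^2N+T\sqrt{\ln d/N}\big)\Big)=O\big((1+\rho)(dT)^{2/3}\ln d\big).\qquad∎$$
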